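\documentclass[10pt,twocolumn,aps,pra]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How to bound direct correlations with a likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A measure of direct correlation can be interpreted only when its largest
possible value is known. Wu and Wu gave closed forms for these values, at fixed
alphabet sizes, for the Jensen-Shannon versions of several such measures. Two of
their three upper bounds rest on numerical optimization. We prove all three
closed forms in about a page, by writing the Jensen-Shannon divergence as the
mean of a function of the likelihood ratio and applying Jensen's inequality.
Separately, we prove their partition formulas for a confounder with few values,
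whose optimality had also been checked only numerically. There is one exception:
their recipe for the part mutual information is correct when the two variables
have equal alphabets, but it fails for the sizes $(3,4,2)$.
\end{abstract}

\maketitle

\section{Introduction}

When data are summarized by a single number that measures dependence, one needs
to know how large that number could have been. For example, two copies of a fair
bit are as dependent as two bits can be. Yet the Jensen-Shannon (JS) distance
from their joint distribution to the product of its marginals is only $0.558$,
on a scale that nominally reaches $1$.

The question becomes harder when a confounder $Z$ is present and only the direct
correlation between $X$ and $Y$ is wanted. The classical measure is the
conditional mutual information (CMI). Alternatives include the part mutual
information (PMI)~\cite{Zhao}, the independent conditional mutual information
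(ICMI; see Ref.~\cite{WuWu}), and quantities built on Pearl's
do-calculus~\cite{Pearl}. Wu and Wu~\cite{WuWu} regularized these measures,
replacing the Kullback-Leibler (KL) divergence by the JS
distance~\cite{Lin,Endres}. Their main mathematical result, Propositions 1--3 of
Ref.~\cite{WuWu}, gives the maxima for fixed alphabet sizes. Their argument uses
a stratification lemma, an overlap lemma, the convexity of the JS divergence and
the vertices of a transportation polytope. It establishes the lower bounds and
the closed-form upper bound for the ICMI. The other sharp upper bounds are
supported by numerical maximization on small alphabets.

Two further lines of work are close to ours. Dorent, Golland and
Wells~\cite{Dorent} found the optimal upper bound on the JS divergence in terms
of the KL divergence, and applied it to the mutual information. They derive it
by reducing to binary distributions with the Harremo\"es--Vajda
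theorem~\cite{HV} and then analyzing the image of a two-parameter map. Ay and
Knauf~\cite{AyKnauf} determined when the total correlation~\cite{Watanabe}
reaches its elementary entropy bound. Rauh~\cite{Rauh} computed its maximum
algorithmically for the sizes $2,3,3$, where that bound is not reached.

Here we treat all the measures through one identity: the JS divergence between
$P$ and $Q$ is the $P$-average of $\varphi(Q/P)$, where $\varphi$ is the very
function that appears in the maxima. Jensen's inequality turns this into the
bound of Ref.~\cite{Dorent}, with no reduction to binary distributions. Each
upper bound then takes a few lines, and one explicit perturbation gives all the
suprema on the boundary of the simplex.

Sections~\ref{sec:corr} and~\ref{sec:direct} recall the measures.
Section~\ref{sec:max} states the closed forms, whose complete proof is
Appendix~\ref{app:main}. Sections~\ref{sec:small} and~\ref{sec:examples}, with
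Appendix~\ref{app:small}, treat the supplementary claims of Ref.~\cite{WuWu}
about small confounders. They are not needed for the closed forms.

\section{Correlation}
\label{sec:corr}

Let $X,Y,Z$ have joint distribution $p$ and alphabet sizes $d_X,d_Y,d_Z$. We
assume $d_X,d_Y\ge2$, since otherwise every measure below vanishes. We write
$\log$ for $\log_2$ and $H$ for the Shannon entropy. For distributions $P,Q$ on
a finite set, $D_{KL}(P\|Q)=\sum P\log(P/Q)$ and
\begin{equation}
D_{JS}(P\|Q)=\frac12\sum\Bigl[P\log\frac{2P}{P+Q}+Q\log\frac{2Q}{P+Q}\Bigr].
\label{js}
\end{equation}
Each regularized measure has the form $\sqrt R$, where $R=D_{JS}(P\|Q)$ for a
pair $(P,Q)$ built from $p$. We state all results for the square $R$. The
correlation of $X$ and $Y$, with $Z$ ignored, is measured by
\begin{equation*}
R_{mi}=D_{JS}\bigl(p(x,y)\,\|\,p(x)p(y)\bigr).
\end{equation*}

\section{Direct correlation}
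\label{sec:direct}

\subsection{Measures via removal of direct correlation}

The squares of the regularized CMI, PMI and one-way ICMI are
\begin{align*}
R_{cmi}&=D_{JS}\bigl(p(x,y,z)\,\|\,p(z)p(x|z)p(y|z)\bigr),\\
R_{pmi}&=D_{JS}\bigl(p(x,y,z)\,\|\,p(z)r_z(x)s_z(y)\bigr),\\
R_{\to}&=D_{JS}\bigl(p(x)p(z)p(y|x,z)\,\|\,p(x)p(z)p(y|z)\bigr),
\end{align*}
where
\begin{align*}
r_z(x)&=\sum_y p(x|y,z)p(y),\\
s_z(y)&=\sum_x p(y|x,z)p(x).
\end{align*}
Exchanging $X$ and $Y$ in $R_\to$ gives $R_\leftarrow$, and the two-way ICMI is
$(\sqrt{R_\to}+\sqrt{R_\leftarrow})/2$. As in Ref.~\cite{WuWu}, suprema of the
PMI and the ICMI run over strictly positive $p$.

\subsection{A measure via do-calculus}

Put $p_{do}(x,y)=p(x)\sum_z p(y|x,z)p(z)$, and let $R_{do}$ be $R_{mi}$
evaluated on $p_{do}$. Here any conditional left undefined by $p$ may be chosen
arbitrarily.

\section{Maxima of the regularized measures}

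\subsection{Closed forms for fixed alphabet sizes}
\label{sec:max}

For all $c\ge0$, with $0\log0=0$, define
\begin{equation}
\varphi(c)=1+\frac c2\log c-\frac{1+c}{2}\log(1+c).
\label{phi}
\end{equation}
On $[0,1]$ this equals the function $H_2(\frac{1+c}2)-\frac12H_2(c)$ of
Ref.~\cite{WuWu}, where $H_2$ is the binary entropy. Allowing $c>1$ lets us use
it for every pair $(P,Q)$, and not just for the extremal ones. The next three
propositions are numbered as in that paper.

\begin{proposition}[MI, CMI and do-based MI]
\label{p:cmi}
Let $m=\min(d_X,d_Y)$. For every $d_Z\ge1$,
\begin{equation*}
\max_pR_{mi}=\max_pR_{cmi}=\max_pR_{do}=\varphi(1/m).
\end{equation*}
The three measures coincide when $Z$ is independent of $(X,Y)$. They attain the
maximum if, in addition, $X=Y$ is uniform on $m$ values.
\end{proposition}

\begin{proposition}[ICMI]
\label{p:icmi}
For all alphabet sizes,
\begin{equation*}
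\sup_pR_\to\le1-1/d_X,
\end{equation*}
with equality if $d_X\le d_Z$. If $d_X=d_Y=d\le d_Z$, the two-way ICMI has
supremum $\sqrt{1-1/d}$.
\end{proposition}

\begin{proposition}[PMI]
\label{p:pmi}
For all alphabet sizes,
\begin{equation*}
\sup_pR_{pmi}\le\varphi\bigl(1/(d_Xd_Y)\bigr),
\end{equation*}
with equality if $d_Z\ge d_X+d_Y-\gcd(d_X,d_Y)$. The supremum does not decrease
when $d_Z$ grows.
\end{proposition}

The condition in Proposition~\ref{p:pmi} covers both cases of Ref.~\cite{WuWu},
namely $d_Z\ge d_X+d_Y-1$ and $d_Z\ge d_X=d_Y$. The value in
Proposition~\ref{p:cmi} was checked there for $d_X,d_Y\le6$. It follows at once
from the inequality of Ref.~\cite{Dorent}, so for that proposition our
contribution is only the shorter derivation.

\subsection{A confounder with few values}
\label{sec:small}

If $d_Z=1$, then $R_\to=R_{pmi}=R_{mi}$, and the supremum is
$\varphi(1/m)<1-1/d_X$. So let $d_Z\ge2$. Put
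\begin{equation*}
h(t)=1-\varphi(t),\qquad \lambda(t)=t/h(t),\qquad\lambda(0)=0.
\end{equation*}
The \emph{balanced partition} of an integer $n$ consists of $d_Z$ nonnegative
integers $k_z$ that sum to $n$ and differ by at most $1$. In terms of it, define
\begin{equation*}
\Lambda(n)=\sum_z\lambda(k_z),\qquad S(n)=\sum_z\sqrt{k_z}.
\end{equation*}

\begin{proposition}[ICMI, all sizes]
\label{p:icmismall}
Let $d_Z\ge2$ and $n=\min\{d_X,\,d_Z(d_Y-1)\}$. Then
\begin{equation*}
\sup_pR_\to=1-1/\Lambda(n).
\end{equation*}
This is strictly below $1-1/d_X$ if $d_X>d_Z$. If $d_X=d_Y=d$, the two-way ICMI
has supremum $\sqrt{1-1/\Lambda(d)}$.
\end{proposition}

This is the value of the partition optimization proposed in Ref.~\cite{WuWu};
see Eq.~(\ref{partition}). For $d_X\ne d_Y$ the two one-way suprema need not
have a common value, and we make no claim about the two-way measure.

\begin{proposition}[PMI, small confounder]
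\label{p:pmismall}
For $d_Z\ge2$,
\begin{equation*}
\sup_pR_{pmi}\le\varphi\Bigl(\frac1{S(d_X)S(d_Y)}\Bigr),
\end{equation*}
with equality if $d_X=d_Y$.
\end{proposition}

For $d_X=d_Y$ the optimal configuration is the one predicted in
Ref.~\cite{WuWu}: each value of $Z$ carries a uniform permutation block, and the
weights make the likelihood ratio the same in all blocks.

\section{Comparison with the numerical examples}
\label{sec:examples}

Table~\ref{tab} recovers the four values for small confounders quoted in
Ref.~\cite{WuWu}.

\begin{table}[htbp]
\centering
\caption{Suprema given by Propositions~\ref{p:icmismall} and~\ref{p:pmismall}.}
\label{tab}
\begin{tabular}{cccl}
\hline
 & $(d_X,d_Y,d_Z)$ & $(k_z)$ & supremum\\
\hline
$R_\to$ & $(3,3,2)$ & $(2,1)$ & $1/(2-\varphi(1/2))\approx0.5922$\\
$R_\to$ & $(4,4,2)$ & $(2,2)$ & $(1+\varphi(1/2))/2\approx0.6556$\\
$R_\to$ & $(4,3,3)$ & $(2,1,1)$ & $1-1/(2+\lambda(2))\approx0.7103$\\
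$R_{pmi}$ & $(3,3,2)$ & $(2,1)$ & $\varphi(3-2\sqrt2)\approx0.6480$\\
\hline
\end{tabular}
\end{table}

Proposition 3 of Ref.~\cite{WuWu}, read with its appendix, also asserts that for
every smaller $d_Z$ the PMI supremum is found by optimizing the weights of
single cells and uniform permutation blocks. For unequal alphabets this is false
in general. At $(3,4,2)$ the supremum of $R_{pmi}$ is
$\varphi(1/6)\approx0.6549$, and no such configuration approaches it
(Appendix~\ref{app:small}). We do not have a replacement formula that covers all
unequal alphabets with small $d_Z$.

\section{Conclusion}

The function $\varphi$ governs the maxima because it is the integrand of the JS
divergence. Its concavity on a logarithmic scale converts entropy bounds into
the sharp bounds for the MI, the CMI, the do-based MI and the PMI. Its convexity
on the ordinary scale gives the sharp bound for the ICMI. No step requires
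numerical optimization.

\appendix

\section{Proofs and constructions for Section~\ref{sec:max}}
\label{app:main}

By Eq.~(\ref{phi}), $\varphi(0)=1$, $\varphi(1)=0$ and
$\varphi'(c)=-\frac12\log(1+1/c)$. So $\varphi$ is strictly decreasing and
strictly convex. For a pair $(P,Q)$, let $L=Q/P$ be the likelihood ratio,
regarded as a random variable under $P$.

\begin{lemma}[likelihood ratio]
\label{l:ratio}
For all $P$ and $Q$,
\begin{equation*}
D_{JS}(P\|Q)=\E\,\varphi(L)\le\varphi\bigl(2^{-D_{KL}(P\|Q)}\bigr).
\end{equation*}
\end{lemma}

The inequality is that of Ref.~\cite{Dorent}. Applying Jensen's inequality to
$\log L$ is a standard device, familiar from the Bretagnolle--Huber
inequality~\cite{BH}.

\textbf{Proof.}
The factors $2$ inside the logarithms of Eq.~(\ref{js}) contribute $1$. Once
they are removed, the terms with $P=0$ vanish and the rest sum to
$\frac12\E[L\log L-(1+L)\log(1+L)]$. This proves the identity. Next,
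\begin{equation*}
\frac{d}{dt}\varphi(2^{-t})=\frac{\ln(1+u)}{2u},\qquad u=2^t,
\end{equation*}
is decreasing, so $\varphi(2^{-t})$ is concave in $t$. Apply Jensen's inequality
to $t=-\log L$, whose mean is $D_{KL}(P\|Q)$. If this mean is infinite, the
claim is just $\varphi\le1$. \hfill$\square$

\textbf{Proof of Proposition~\ref{p:cmi}.}
The KL divergences of the three pairs are the mutual information of $X$ and $Y$,
the same given $Z$, and the same under $p_{do}$. Each is at most $\log m$, so
Lemma~\ref{l:ratio} gives the upper bound. If $Z$ is independent of $(X,Y)$,
then $(X,Y)$ has law $p(x,y)$ under each $P$, and $L=p(x)p(y)/p(x,y)$ in all
three cases. For the uniform diagonal, $L=1/m$. \hfill$\square$

\medskip
View each stratum $Z=z$ as a table with rows $x$ and columns $y$. Call $p$ a
\emph{matching} if, in every stratum, the occupied cells lie in distinct rows
and distinct columns, and at least one row and one column are empty. In
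particular, $p$ is a matching whenever $X$ and $Y$ are functions of $Z$. The
next lemma makes explicit the idea of Ref.~\cite{WuWu} of pointing the undefined
conditionals away from the occupied cells.

\begin{lemma}[perturbation]
\label{l:pert}
Let $p$ be a matching. Add $\varepsilon$ to each cell whose row and column are
both empty in its stratum, add $\varepsilon^2$ to every cell, and normalize. As
$\varepsilon\to0$, the measures of this strictly positive distribution satisfy
\begin{align}
R_\to&\longrightarrow\sum_{x,z}p(x)p(z)\,\varphi\bigl(p(x|z)\bigr),
\label{limicmi}\\
R_{pmi}&\longrightarrow\E_p\,\varphi\Bigl(\frac{p(X)p(Y)}{p(X,Y|Z)}\Bigr),
\label{limpmi}
\end{align}
and symmetrically for $R_\leftarrow$.
\end{lemma}

\textbf{Proof.}
Since $D_{JS}$ is continuous, it suffices to find $L$ for the limiting pairs.
Strata with $p(z)=0$ disappear. In any other stratum, the conditional of $Y$ in
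an occupied row concentrates on that row's occupied cell, and in an empty row it
becomes uniform on the empty columns. In both cases the ICMI ratio
$p(y|z)/p(y|x,z)$ tends to $p(x|z)$ on the limiting support, which gives
Eq.~(\ref{limicmi}). Also, if $(x,y)$ is occupied, only row $x$ keeps any mass
on column $y$. Hence $s_z(y)\to p(x)$, and likewise $r_z(x)\to p(y)$. This gives
Eq.~(\ref{limpmi}). \hfill$\square$

\textbf{Proof of Proposition~\ref{p:icmi}.}
Here $L=p(y|z)/p(y|x,z)\ge p(x|z)$, so
\begin{equation}
R_\to\le\sum_{x,z}p(x)p(z)\,\varphi\bigl(p(x|z)\bigr).
\label{icmi}
\end{equation}
Convexity gives $\varphi(c)\le1-c$ on $[0,1]$. Hence
$R_\to\le1-\sum_xp(x)^2\le1-1/d_X$. If $d_X\le d_Z$, take $X=Z$ uniform on $d_X$
values and let $Y$ be any function of $Z$. The limit (\ref{limicmi}) is then
$1-1/d_X$. If $d_X=d_Y$, the choice $Y=X$ serves both directions at once.
\hfill$\square$

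\textbf{Proof of Proposition~\ref{p:pmi}.}
By Bayes' rule,
\begin{equation*}
r_z(x)=p(x|z)\sum_yp(y|x,z)\frac{p(y)}{p(y|z)}.
\end{equation*}
Concavity of the logarithm therefore gives
\begin{equation*}
\E\log r_Z(X)\ge-H(X|Z)-H(Y)+H(Y|Z).
\end{equation*}
Adding the symmetric inequality yields
$\E\log[r_Z(X)s_Z(Y)]\ge-H(X)-H(Y)$. So the KL divergence of the PMI pair is at
most the total correlation
\begin{equation*}
T=H(X)+H(Y)-H(X,Y|Z),
\end{equation*}
and Lemma~\ref{l:ratio} gives
\begin{equation}
R_{pmi}\le\varphi(2^{-T})\le\varphi\bigl(1/(d_Xd_Y)\bigr).
\label{tc}
\end{equation}

For equality we use the coupling of Ay and Knauf~\cite{AyKnauf}. Let $U$ be
uniform on $(0,1]$, and put $X=\lceil d_XU\rceil$, $Y=\lceil d_YU\rceil$ and
$Z=(X,Y)$. The points $i/d_X$ and $j/d_Y$ cut $(0,1]$ into
$d_X+d_Y-\gcd(d_X,d_Y)$ intervals, one for each value of $Z$. The ratio in
Eq.~(\ref{limpmi}) is the constant $1/(d_Xd_Y)$.

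Finally, splitting a stratum into two equal halves leaves the law of $L$
unchanged, which proves monotonicity in $d_Z$. \hfill$\square$

\section{Proofs and constructions for Sections~\ref{sec:small}
and~\ref{sec:examples}}
\label{app:small}

Throughout, $d_Z\ge2$ and $w_z=p(z)$. The function
$h(t)=\frac12[(1+t)\log(1+t)-t\log t]$ is strictly increasing and concave, with
$h(0)=0$, $h(1)=1$ and $h(t)=t\,h(1/t)$. Thus
$\lambda(t)=1/h(1/t)=t\,\lambda(1/t)$. Direct integration shows that
\begin{equation*}
\frac1{\lambda(t)}=\frac1{2\ln2}\int_0^1\!\!\int_0^1\frac{du\,dv}{v+ut}.
\end{equation*}
So $\lambda$ is a multiple of a harmonic mean of increasing affine functions of
$t$, and is therefore increasing and concave.

\begin{lemma}[partition]
\label{l:part}
Let $f(t)$ be $\lambda(t)$ or $\sqrt t$. If $c_1,\dots,c_k\ge0$ have sum at most
$1$, then $\sum_if(c_i)\le f(k)$. Moreover, with $a_x=\max_zp(x|z)$,
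\begin{equation*}
\sum_x\lambda(a_x)\le\Lambda(d_X),\qquad\sum_x\sqrt{a_x}\le S(d_X).
\end{equation*}
\end{lemma}

\textbf{Proof.}
As $f$ is increasing and concave, $\sum_if(c_i)\le kf(1/k)=f(k)$. Assign each
$x$ to one $z$ that attains $a_x$. If $z$ receives $k_z$ values, they contribute
at most $f(k_z)$. By concavity, $\sum_zf(k_z)$ is largest for the balanced
partition. \hfill$\square$

\textbf{Proof of Proposition~\ref{p:icmismall}.}

\emph{Construction.} Following Ref.~\cite{WuWu}, give the strata disjoint sets
of $k_z$ rows, where $k_z\le d_Y-1$ and $\sum_zk_z\le d_X$. Let stratum $z$ be
uniform on $k_z$ cells, one in each of its rows and in distinct columns. Strata
with $k_z=0$ get weight $0$ and are omitted. The right side of
Eq.~(\ref{limicmi}) becomes
\begin{equation}
1-\sum_zw_z^2\,h(1/k_z)=1-\sum_z\frac{w_z^2}{\lambda(k_z)}.
\label{partition}
\end{equation}
By the Cauchy--Schwarz inequality, the best weights are
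$w_z\propto\lambda(k_z)$, with value $1-1/\sum_z\lambda(k_z)$. The best sizes
then form the balanced partition of $n$. These satisfy $k_z<d_X$ and $k_z<d_Y$,
so $p$ is a matching and $\sup R_\to\ge1-1/\Lambda(n)$. If $d_X=d_Y=d$, then
$n=d$, and taking $Y=X$ gives the same limit in both directions.

\emph{The bound from $d_X$.} We have $h(p(x|z))\ge p(x|z)/\lambda(a_x)$. By
Eq.~(\ref{icmi}), the Cauchy--Schwarz inequality and Lemma~\ref{l:part},
\begin{equation*}
1-R_\to\ge\sum_x\frac{p(x)^2}{\lambda(a_x)}
\ge\frac1{\sum_x\lambda(a_x)}\ge\frac1{\Lambda(d_X)}.
\end{equation*}
If $d_X>d_Z$, then $\Lambda(d_X)<d_X$, because $\lambda(1)=1$ and $\lambda(k)<k$
for $k\ge2$. This proves the strict inequality. It also settles the case
$n=d_X$, which includes the examples in Table~\ref{tab}.

\emph{The bound from $d_Y$.} Put $k=d_Y-1$. It remains to show that
$\lambda(k)(1-R_\to)\ge1/d_Z$. Since $L\ge p(y|z)$,
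\begin{equation*}
1-R_\to\ge\sum_{y,z}w_z\,s_z(y)\,h\bigl(p(y|z)\bigr).
\end{equation*}
From $p(x)\ge p(x,z)$ we get $s_z(y)\ge w_z\,p(y|z)$, and the excess has total
mass $1-w_z$. Therefore
\begin{equation}
\lambda(k)(1-R_\to)\ge\sum_z\bigl[w_z^2A_z+w_z(1-w_z)B_z\bigr],
\label{AB}
\end{equation}
where, with $\mu_z=\min_yp(y|z)$,
\begin{equation*}
A_z=\lambda(k)\sum_y\frac{p(y|z)^2}{\lambda(p(y|z))},\qquad
B_z=\lambda(k)h(\mu_z).
\end{equation*}

Fix $z$ and drop the subscript. We claim that some number $b\ge0$ satisfies
\begin{equation}
B\ge b,\qquad A\ge1-b+b^2/2.
\label{claim}
\end{equation}
If $k\ge2$, take $b=2\mu$. As $\mu\le1/k$, concavity gives
$h(\mu)\ge k\mu\,h(1/k)$, so $B\ge k\mu\ge b$. A least likely $y$ contributes
$\mu B\ge2\mu^2$ to $A$. The other $k$ values contribute at least
$(1-\mu)^2\ge1-2\mu$, by the Cauchy--Schwarz inequality and Lemma~\ref{l:part}.

If $k=1$, take $b=2\mu/(1+\mu)$, so that $\mu b=2\mu-b$ and $b^2\le\mu$. The
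tangent to $\lambda$ at $1$ gives $\lambda(t)\le(1+t)/2$, that is,
$h(t)\ge2t/(1+t)$ (a form of an inequality of Tops\o e~\cite{Topsoe}). Hence
$B\ge b$ and
\begin{align*}
A&\ge\mu b+\frac{2(1-\mu)^2}{2-\mu}\ge\mu b+1-\frac{3\mu}2\\
&=1-b+\frac\mu2\ge1-b+\frac{b^2}2 .
\end{align*}
This proves the claim.

By Eq.~(\ref{claim}), a stratum of weight $w$ contributes at least
$w^2-(2w-1)wb+(wb)^2/2$ to Eq.~(\ref{AB}). This is at least $w^2$ if $w\le1/2$.
Minimizing over $wb$ shows that it is always at least $\frac12-(1-w)^2$. So if
all weights are at most $1/2$, the sum is at least $\sum_zw_z^2\ge1/d_Z$.
Otherwise exactly one weight $w$ exceeds $1/2$, and the sum is at least
\begin{equation*}
\frac12-(1-w)^2+\frac{(1-w)^2}{d_Z-1}\ge\frac{d_Z}{4(d_Z-1)}\ge\frac1{d_Z}.
\end{equation*}
This completes the proof. \hfill$\square$

\textbf{Proof of Proposition~\ref{p:pmismall}.}
By Jensen's inequality and Lemma~\ref{l:part},
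\begin{align*}
H(X)-\tfrac12H(X|Z)&=\E\log\frac{\sqrt{p(X|Z)}}{p(X)}\\
&\le\log\sum_x\sqrt{a_x}\le\log S(d_X).
\end{align*}
Add the same bound for $Y$. Since $H(X,Y|Z)$ is at least the mean of $H(X|Z)$
and $H(Y|Z)$, we obtain $T\le\log[S(d_X)S(d_Y)]$, and Eq.~(\ref{tc}) gives the
upper bound.

If $d_X=d_Y=d$, take the matching constructed above, with $Y=X$ and the balanced
partition of $d$, but with weights $w_z=\sqrt{k_z}/S(d)$. The ratio in
Eq.~(\ref{limpmi}) is $w_z^2/k_z=1/S(d)^2$ in every occupied stratum.
\hfill$\square$

\textbf{The PMI at $(3,4,2)$.}
The total correlation is symmetric in the three variables, so
\begin{equation*}
T=H(X)+H(Z)-H(X,Z|Y)\le\log6,
\end{equation*}
and $R_{pmi}\le\varphi(1/6)$ by Eq.~(\ref{tc}). Give the points
$(x,y,z)=(1,1,1)$, $(2,2,1)$, $(2,3,2)$, $(3,4,2)$ the masses
$\frac13,\frac16,\frac16,\frac13$. This is a matching, and the ratio in
Eq.~(\ref{limpmi}) is $1/6$ at all four points. So the supremum is
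$\varphi(1/6)$.

Suppose that this value is approached along a sequence converging to $p$.
Equation~(\ref{tc}) and continuity force $T=\log6$ at $p$. Then $X$ and $Z$ are
uniform and are functions of $Y$. In particular, $p(x|Z{=}1)+p(x|Z{=}2)=2/3$ for
every $x$. If both strata were single cells or uniform permutation blocks, each
$p(x|z)$ would lie in $\{0,\frac13,\frac12,1\}$, and so would equal $\frac13$.
The pair $(X,Z)$ would then take six values, which is impossible for a function
of the four-valued variable $Y$. \hfill$\square$

\end{document}
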